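# Extremes of Information Combining for Arbitrary Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a single parity check, a binary memoryless symmetric (BMS) channel has the same entropy as a mixture of erasure channels whose capacities are its moments. We prove that this mixture bounds from above the conditional entropy of every binary linear code with uniform input. On non-erasure channels, equality holds exactly for codes defined by disjoint parity checks. The inequality strengthens that of Erez, Ordentlich and Shamai, and hence Samorodnitsky's entropy inequality in the linear case. For long codes whose erasure performance matches that of disjoint parity checks, it gives the exact range of the mutual information on every BMS channel. We also deduce a series lower bound on the entropy rate of the symmetric binary hidden Markov chain.

## I. Setting

Extremes of information combining [3], [4] compare a BMS channel with the binary erasure channel (BEC) and the binary symmetric channel (BSC) at one variable node or one check node. We write $\otimes$ and $\boxtimes$ for the two convolutions and refer to [2] for background.

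Boczkowski [1] studied polynomials in the check convolution by expanding the entropy in the moments of the channel. We show that this expansion, which is an identity for one parity check, holds as an inequality for any system of parity checks.

### A. Notations

A BMS channel $a$ draws a crossover probability $\epsilon\in[0,\frac12]$ from a distribution $w_a$. It outputs $\epsilon$ together with the input bit flipped with probability $\epsilon$. We call $a$ *non-erasure* if $w_a((0,\frac12))>0$. Its moments are
$$\gamma_{a,n}=\int (1-2\epsilon)^{2n}\,dw_a(\epsilon),\qquad n\ge1 .$$
Entropies are in bits. For $|x|\le 1$,
$$f_H(x):=h_2\Big(\frac{1-x}{2}\Big)=1-\sum_{n\ge1}\alpha_nx^{2n},\qquad \alpha_n=\frac{1}{2\ln 2\cdot n(2n-1)}. \tag{1}$$
The $\alpha_n$ are positive and sum to $1$. The capacity of $a$ is therefore the mean of its moments,
$$\bar\gamma_a:=1-H(a)=\sum_n\alpha_n\gamma_{a,n}.$$
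Following [1], for a polynomial $\rho(v)=\sum_{d\ge1}c_dv^d$ we set $H(\rho(a))=\sum_dc_dH(a^{\boxtimes d})$. Moments multiply under $\boxtimes$, so
$$H(\rho(a))=\rho(1)-\sum_n\alpha_n\,\rho(\gamma_{a,n}). \tag{2}$$

Let $\mathcal C\subseteq\mathbb F_2^N$ be a linear code of dimension $k$, and let $X$ be uniform on $\mathcal C$. Send its coordinates independently through BMS channels $\mathbf a=(a_1,\dots,a_N)$, and call the output $Y$. The *loss* of the code is the part of the capacity that it does not use:
$$D_{\mathcal C}(\mathbf a)=\sum_i\bar\gamma_{a_i}-I(X;Y).$$

**Definition (check polynomial).** For $\mathbf v\in[0,1]^N$, let $S$ contain each coordinate $i$ independently with probability $v_i$. Put
$$\rho_{\mathcal C}(\mathbf v)=\mathbb E\,\dim\{c\in\mathcal C^\perp:\operatorname{supp}c\subseteq S\}.$$

This polynomial is affine in each variable. For a fixed $S$ the dimension equals $|S|-H(X_S)$. Hence $\rho_{\mathcal C}(\mathbf v)$ is the loss on erasure channels of capacities $v_i$. When all coordinates are treated alike we write $D_{\mathcal C}(a)$ and $\rho_{\mathcal C}(v)$.

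**Example 1.** One parity check of degree $d$ has $\rho_{\mathcal C}(v)=v^d$. The $(7,4)$ Hamming code has $\rho_{\mathcal C}(v)=7v^4-7v^6+3v^7$.

### B. Motivation

The erasure performance of a code is a matter of linear algebra, and one would like to know what it implies on other channels. In our notation, the closest known results are as follows.

**Theorem I.1.** *Let $\mathcal C$ be a binary linear code.*

- *For every BMS channel, $D_{\mathcal C}(a)\ge\rho_{\mathcal C}(\bar\gamma_a)$.*
- *For a BSC of positive capacity,*
$$D_{\mathcal C}(a)\le\frac{\bar\gamma_a}{\gamma_{a,1}}\,\rho_{\mathcal C}(\gamma_{a,1}). \tag{3}$$

The first item holds because the BEC is the most capable BMS channel of given capacity [7]. The second is due to Erez, Ordentlich and Shamai [9, Theorem 1]. It strengthens, for linear codes, an inequality of Samorodnitsky [8].

A recent result [10] bounds $H(X|Y)$ by its value on the BEC with the same Bhattacharyya parameter. Each of these upper bounds uses a single erasure channel, and neither is exact in general for a parity check on the BSC.

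For a parity check, (2) gives the exact answer as a mixture of erasure channels. Sharon, Ashikhmin and Litsyn [5] used mixtures of this kind to approximate the EXIT functions of other block codes. Jiang, Ashikhmin, Koetter and Singer [6] used moments to solve extremal problems at a check node. To our knowledge, the mixture has not been shown to bound the conditional entropy of a general code.

## II. Results

Write $\boldsymbol\gamma_n=(\gamma_{a_1,n},\dots,\gamma_{a_N,n})$. The main result is the right-hand inequality below.

**Theorem II.1.** *For every binary linear code and all BMS channels $a_1,\dots,a_N$,*
$$\rho_{\mathcal C}\Big(\sum_n\alpha_n\boldsymbol\gamma_n\Big)\ \le\ D_{\mathcal C}(\mathbf a)\ \le\ \sum_n\alpha_n\,\rho_{\mathcal C}(\boldsymbol\gamma_n). \tag{4}$$
*If every $a_i$ is non-erasure, the right-hand inequality is an equality if and only if $\mathcal C^\perp$ has a basis whose words have pairwise disjoint supports.*

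Let $H_{\mathrm{BEC}}(\mathbf v)=k-\sum_iv_i+\rho_{\mathcal C}(\mathbf v)$ be the conditional entropy on erasure channels of capacities $v_i$. The upper bound in (4) is equivalent to
$$H(X|Y)\le\sum_n\alpha_n\,H_{\mathrm{BEC}}(\boldsymbol\gamma_n). \tag{5}$$
When all channels equal $a$, it reads
$$H(X|Y)\le N\,H(a)-H(\rho_{\mathcal C}(a)).$$

The two ends of (4) are the two sides of the Jensen inequality used in [1]. The next theorem shows that, for polynomials with nonnegative coefficients, codes fill the whole interval between them.

**Theorem II.2.** *Let $r(v)=\sum_{d\ge1}c_dv^d$ be a polynomial with $c_d\ge0$ and $r'(1)\le1$, and let $a$ be a BMS channel. Consider all sequences of binary linear codes with $N\to\infty$ and $\rho_{\mathcal C}(v)/N\to r(v)$ on $[0,1]$. The possible limit points of $D_{\mathcal C}(a)/N$ form exactly the interval*
$$\big[\,r(1-H(a)),\ \ r(1)-H(r(a))\,\big].$$

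**Discussion.** Theorem II.1 assumes nothing about the length, degrees, girth or symmetry of the code.

The index $n$ in (5) is shared by all coordinates. The mixture is therefore not a memoryless channel, and the usual replacement of one channel at a time does not apply. We use a minimum principle instead: the difference between the two sides is smallest when every channel is perfect or useless, and there it vanishes.

## III. Proofs

### A. Preliminary observations

Fix a coordinate $i$, and let $Y_{\sim i}$ denote the other outputs. Put
$$M=\big|\mathbb E[(-1)^{X_i}\mid Y_{\sim i}]\big|,\qquad g_n=\mathbb E\,M^{2n}.$$
Let $P_i(\mathbf v)$ be the probability that some $c\in\mathcal C^\perp$ has $c_i=1$ and $\operatorname{supp}c\subseteq S\cup\{i\}$. This is the probability that the other unerased coordinates determine $X_i$. Note that $g_n$ does not depend on $a_i$, and $P_i$ does not depend on $v_i$.

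**Lemma III.1.** *Let $D^{(i)}$ be the loss when $a_i$ is replaced by the useless channel. Then*
$$D_{\mathcal C}(\mathbf a)=D^{(i)}+\sum_n\alpha_n\,\gamma_{a_i,n}\,g_n, \tag{6}$$
$$\rho_{\mathcal C}(\mathbf v)=\rho_{\mathcal C}(\mathbf v)\big|_{v_i=0}+v_iP_i(\mathbf v). \tag{7}$$

*Proof.* Let $\epsilon$ be the crossover probability drawn by $a_i$. Given $\epsilon$ and $Y_{\sim i}$, the noisy bit has bias $\pm(1-2\epsilon)M$. Given $X$ as well, it has bias $\pm(1-2\epsilon)$. By (1),
$$I(X;Y_i\mid Y_{\sim i})=\mathbb Ef_H\big((1-2\epsilon)M\big)-\mathbb Ef_H(1-2\epsilon)=\bar\gamma_{a_i}-\sum_n\alpha_n\gamma_{a_i,n}g_n .$$
The chain rule gives (6).

For (7), add $i$ to a set that does not contain it. The dimension in the definition of $\rho_{\mathcal C}$ increases by one on the event defining $P_i$, and is unchanged otherwise. ∎

By Jensen's inequality,
$$g_n^{1/n}\ \text{ is nondecreasing in } n. \tag{8}$$
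On the erasure side the monotonicity is reversed. This is a classical inequality of reliability theory, going back to Birnbaum, Esary and Marshall [11]. We include its proof.

**Lemma III.2.** *Let $P(\mathbf v)$ be the probability that $S$ belongs to a given increasing family of sets. For $t\ge1$,*
$$P(v_1^t,\dots,v_N^t)\le P(\mathbf v)^t .$$

*Proof.* We use induction on $N$. For $N=0$, $P$ is $0$ or $1$. Otherwise let $v=v_N$, and let $Q_0\le Q_1$ be the probabilities of the event given $N\notin S$ and given $N\in S$. By induction, the left side is at most
$$(1-v^t)Q_0^t+v^tQ_1^t=Q_0^t+(vQ_1)^t-(vQ_0)^t .$$
The intervals $[vQ_0,vQ_1]$ and $[Q_0,Q_0+v(Q_1-Q_0)]$ have the same length, and $vQ_0\le Q_0$. The convex function $x^t$ increases at least as much over the second interval as over the first. The expression above is thus at most $(Q_0+v(Q_1-Q_0))^t=P(\mathbf v)^t$. ∎

Two sequences with these opposite monotonicities cross at most once. The next lemma applies Descartes' rule of signs to this fact.

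**Lemma III.3.** *Let $p_n,g_n\in[0,1]$, with $p_n^{1/n}$ nonincreasing and $g_n^{1/n}$ nondecreasing. Put*
$$F(u)=\sum_n\alpha_n(p_n-g_n)u^n .$$
*Then either $p_n=g_n$ for all $n$, or*
$$F(u)>\min\{F(0),F(1)\}\qquad\text{for all }0<u<1 .$$

*Proof.* The series converges uniformly on $[0,1]$, so $F$ is continuous. If $p_n\ge g_n$ for all $n$, then either all coefficients vanish or $F$ is strictly increasing.

Otherwise, since $p_n^{1/n}-g_n^{1/n}$ is nonincreasing, there is an $m\ge0$ such that $p_n\ge g_n$ for $n\le m$ and $p_n<g_n$ for $n>m$. On $(0,1)$,
$$u^{1-m}F'(u)=\sum_nn\alpha_n(p_n-g_n)\,u^{n-m}.$$
The terms with $n\le m$ are nonincreasing in $u$, and those with $n>m$ are strictly decreasing. So $F'$ has at most one zero, and it can change sign only from positive to negative. Hence $F$ is strictly monotone, or strictly increasing and then strictly decreasing. ∎

### B. Proof of the inequalities in Theorem II.1

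*Upper bound for BSCs.* Let $a_i=\mathrm{BSC}(\epsilon_i)$ and $u_i=(1-2\epsilon_i)^2$, so that $\gamma_{a_i,n}=u_i^n$. For $\mathbf u\in[0,1]^N$ define
$$\Delta(\mathbf u)=\sum_n\alpha_n\,\rho_{\mathcal C}(u_1^n,\dots,u_N^n)-D_{\mathcal C}(\mathbf a).$$
We must show that $\Delta\ge0$.

If $\mathbf u\in\{0,1\}^N$, every channel is perfect or useless. Both terms then equal $\rho_{\mathcal C}(\mathbf u)$, so $\Delta(\mathbf u)=0$.

Now fix all variables except $u_i$. By Lemma III.1,
$$\Delta(\mathbf u)=\Delta(\mathbf u)\big|_{u_i=0}+\sum_n\alpha_n(p_n-g_n)\,u_i^n,\qquad p_n=P_i(u_1^n,\dots,u_N^n). \tag{9}$$
Neither $p_n$ nor $g_n$ depends on $u_i$. The event defining $P_i$ is increasing, so Lemma III.2 with $t=(n+1)/n$ shows that $p_n^{1/n}$ is nonincreasing. With (8), Lemma III.3 gives
$$\Delta(\mathbf u)\ge\min\big\{\Delta(\mathbf u)|_{u_i=0},\ \Delta(\mathbf u)|_{u_i=1}\big\}.$$
Induction on the number of coordinates of $\mathbf u$ in $(0,1)$ proves $\Delta\ge0$.

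*Upper bound in general.* The crossover probabilities are independent of each other and of $X$, and the receiver sees them. So $D_{\mathcal C}(\mathbf a)$ is the expectation of the BSC loss. Since $\rho_{\mathcal C}$ is affine in each variable,
$$\mathbb E\,\rho_{\mathcal C}(u_1^n,\dots,u_N^n)=\rho_{\mathcal C}(\boldsymbol\gamma_n).$$
The gap in the upper bound is therefore $\mathbb E\,\Delta(\mathbf u)\ge0$.

*Lower bound.* This known inequality follows by the argument that [1] uses at a check node. Both $\gamma_{a_i,n}$ and $g_n$ are nonincreasing in $n$, so Chebyshev's sum inequality gives
$$\sum_n\alpha_n\gamma_{a_i,n}g_n\ge\bar\gamma_{a_i}\sum_n\alpha_ng_n .$$
All moments of the BEC of capacity $\bar\gamma_{a_i}$ equal $\bar\gamma_{a_i}$. By (6), replacing $a_i$ with that BEC does not increase the loss. We do this for each $i$ in turn. ∎

**Remark.** The terms of (9) are not all nonnegative. Suppose a bit is observed through two other BSCs, each of bias $\theta\in(0,1)$. Then $p_n^{1/n}\to\theta^2$, whereas $g_n^{1/n}\to(2\theta/(1+\theta^2))^2>\theta^2$. A term-by-term comparison would therefore fail.

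### C. Proof of the equality case

Let $A$ be a parity-check matrix of full rank. On BSCs with noise vector $e$ we have $H(Y)=k+H(Ae)$, and so
$$D_{\mathcal C}(\mathbf a)=N-k-H(Ae). \tag{10}$$

Suppose the rows $c$ of $A$ have disjoint supports. The coordinates of $Ae$ are then independent, and (1) gives
$$D_{\mathcal C}=\sum_c\sum_n\alpha_n\prod_{i\in\operatorname{supp}c}u_i^n .$$
Also $\rho_{\mathcal C}(\mathbf v)=\sum_c\prod_{i\in\operatorname{supp}c}v_i$. So $\Delta\equiv0$, and equality holds for all channels.

Conversely, suppose equality holds and all channels are non-erasure. Then $\Delta(\mathbf u)=0$ almost surely, and hence at some point of $(0,1)^N$. Since $\Delta\ge0$ everywhere, (9) and Lemma III.3 give the following rule.

> If $\Delta(\mathbf u)=0$ and $0<u_i<1$, then $p_n=g_n$ for all $n$ at coordinate $i$. In particular, $\Delta$ remains zero when $u_i$ is given any other value.

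Assume that $A$ has a minimal dependent set $T$ of at least three columns, say with $1,2,3\in T$. Apply the rule repeatedly to set $u_j=1$ for $j\notin T$ and $u_j=0$ for $j\in T\setminus\{1,2,3\}$. We still have $\Delta=0$, so $p_1=g_1$ at coordinate $3$.

By minimality, the only nonzero codeword supported in $T$ is the indicator of $T$. The perfect observations therefore leave two equally likely codewords, which differ on all of $T$. In effect, $X_3$ is observed through the BSCs at coordinates $1$ and $2$. With $\theta_j=\sqrt{u_j}$,
$$p_1=1-(1-u_1)(1-u_2),\qquad g_1=\frac12\sum_{\pm}\frac{(\theta_1\pm\theta_2)^2}{1\pm\theta_1\theta_2}=1-\frac{(1-u_1)(1-u_2)}{1-u_1u_2}.$$
Thus $g_1<p_1$, a contradiction.

It follows that the distinct nonzero columns of $A$ are linearly independent. Row operations turn them into unit vectors, and the rows then have disjoint supports. ∎

### D. Proof of Theorem II.2

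Since $0\le\rho_{\mathcal C}/N\le1$, dominated convergence in (4), together with (2), shows that every limit point lies in the stated interval.

For the upper endpoint, take $\lfloor c_dN\rfloor$ checks of each degree $d$, all with disjoint supports. They fit because $\sum_ddc_d\le1$. By Section III-C, these codes attain the upper bound in (4).

For the lower endpoint, write
$$r(v)=\int(v-R)^+\,\mu(dR),\qquad \mu=r'(0)\delta_0+r''(R)\,dR+(1-r'(1))\delta_1 .$$
Here $\mu$ is a probability measure on $[0,1]$.

We use the random coding theorem for linear codes [12, Section 6.2]. It states that, on a BMS channel $b$ with $R'<\bar\gamma_b$, a uniformly random $\lfloor R'L\rfloor\times L$ generator matrix has average error probability tending to zero as $L\to\infty$.

Take a uniformly random generator matrix with $\lfloor RL\rfloor$ rows. Its code always satisfies $I(X;Y)\le L\min(R,\bar\gamma_b)$. Passing to a subcode cannot increase $I(X;Y)$, as one sees by conditioning on the coset. Apply the coding theorem and Fano's inequality to the first $\lfloor R'L\rfloor$ rows, for any $R'<\min(R,\bar\gamma_b)$. This gives $\mathbb E\,I(X;Y)\ge R'L-o(L)$. Hence
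$$D_{\mathcal C}(b)/L\longrightarrow(\bar\gamma_b-R)^+\qquad\text{in probability}.$$
So one code can approximate this value simultaneously for $b=a$ and for any finite set of erasure channels.

Both $D_{\mathcal C}$ and $\rho_{\mathcal C}$ are additive under direct sums. Approximate $\mu$ by a finitely supported measure with rational weights, and take direct sums of the above codes in those proportions. By (7), $\rho_{\mathcal C}/N$ is $1$-Lipschitz, so a finite grid of erasure channels controls it on all of $[0,1]$. Refining these approximations gives a sequence with $\rho_{\mathcal C}/N\to r$ and $D_{\mathcal C}(a)/N\to r(\bar\gamma_a)$.

Direct sums of the two extremal sequences, in suitable proportions, give every intermediate value. ∎

## IV. Other Inequalities

**Comparison with (3).** By (7), $\rho_{\mathcal C}'(v)=\sum_iP_i(v,\dots,v)$ is nondecreasing. So $\rho_{\mathcal C}$ is convex and vanishes at $0$. For any BMS channel of positive capacity, this gives
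$$\sum_n\alpha_n\rho_{\mathcal C}(\gamma_{a,n})\le\sum_n\alpha_n\frac{\gamma_{a,n}}{\gamma_{a,1}}\rho_{\mathcal C}(\gamma_{a,1})=\frac{\bar\gamma_a}{\gamma_{a,1}}\rho_{\mathcal C}(\gamma_{a,1}).$$
Thus Theorem II.1 implies (3). The improvement is strict whenever $a$ is non-erasure and $\rho_{\mathcal C}$ is not linear. Indeed, in that case $0<\gamma_{a,2}<\gamma_{a,1}$ and the polynomial $\rho_{\mathcal C}$ is strictly convex on $[0,1]$.

**Transfer of erasure bounds.** Let $q$ be a polynomial with $q(0)=0$ and coefficients of either sign. By (2) and (4),
$$\rho_{\mathcal C}\le q\ \text{ on }[0,\gamma_{a,1}]\quad\Longrightarrow\quad D_{\mathcal C}(a)\le q(1)-H(q(a)).$$
So an upper bound on the loss by a polynomial in check convolutions holds on all BMS channels as soon as it holds on all erasure channels.

For example, the dual words supported in a set $S$ are spanned by the minimal ones, meaning the nonzero dual words of inclusion-minimal support. Bounding the dimension by their number, and writing $|c|$ for the weight, we obtain
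$$D_{\mathcal C}(a)\le\sum_{c\in\mathcal C^\perp\text{ minimal}}\big(1-H(a^{\boxtimes|c|})\big).$$

**Variable nodes.** For the repetition code, (5) becomes
$$H(a_1\otimes\dots\otimes a_d)\le\sum_n\alpha_n\prod_{i=1}^d(1-\gamma_{a_i,n}).$$
For equal channels this is
$$H(a^{\otimes d})\le\sum_{j=1}^d(-1)^{j-1}\binom djH(a^{\boxtimes j}).$$
For $d=2$ it is an equality, the duality rule of [2]. For $d\ge3$ it is strict on every non-erasure channel.

**Linear images of independent bits.** Let $A$ be any binary matrix, and let the $e_i$ be independent Bernoulli$(\epsilon_i)$ bits with $\epsilon_i\le\frac12$. Form $A^{(n)}$ by keeping column $i$ with probability $1-(1-2\epsilon_i)^{2n}$, independently for each $i$. Then
$$H(Ae)\ \ge\ \sum_n\alpha_n\,\mathbb E\operatorname{rank}A^{(n)}. \tag{11}$$
To see this, take $\mathcal C=\ker A$. The words of the row space supported in $S$ form a space of dimension $\operatorname{rank}A-\operatorname{rank}A_{S^c}$, where $A_{S^c}$ consists of the columns outside $S$. Now combine (4) and (10).

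**Random walks.** Let $V_t$ be a continuous-time random walk on $\mathbb F_2^m$ that starts at $0$ and jumps by each vector $z$ at rate $\lambda_z$. Let $d(t)$ be the expected dimension of the span of the jumps made up to time $t$. Then
$$H(V_t)\ \ge\ \sum_n\alpha_n\,d(4nt).$$
This is (11) with the vectors $z$ as columns. The bit $e_z$ is the parity of the number of jumps by $z$, so $1-2\epsilon_z=e^{-2\lambda_zt}$.

## V. An application: the binary hidden Markov chain

Let $X_j=X_{j-1}+W_j$ be the stationary symmetric Markov chain on $\mathbb F_2$, and let $Y_j=X_j+Z_j$. The bits $W_j$ and $Z_j$ are all independent, with biases
$$\mathbb E(-1)^{W_j}=\phi\in(0,1),\qquad \mathbb E(-1)^{Z_j}=\theta\in[0,1].$$
Write $\bar H$ for the entropy rate of $Y$. Ordentlich [13] used Samorodnitsky's inequality to bound $\bar H$ from below, with the correct order $\theta^4$ for $1-\bar H$ as $\theta\to0$. Inequality (11) gives a bound that also has the correct constant.

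**Proposition V.1.** *We have*
$$1-\bar H\ \le\ \sum_n\alpha_n\,\frac{\theta^{4n}\phi^{2n}}{1-\phi^{2n}(1-\theta^{2n})}.$$
*For fixed $\phi$, the ratio of the two sides tends to $1$ as $\theta\to0$.*

*Proof.* We have $H(Y_1,\dots,Y_L)=1+H(Ae)$, where $e$ collects the $W_j$ and $Z_j$, and
$$(Ae)_j=Z_{j-1}+W_j+Z_j,\qquad 2\le j\le L .$$
The $L-1$ rows of $A$ are independent. In $A^{(n)}$, each $Z$-column is deleted with probability $z=\theta^{2n}$ and each $W$-column with probability $w=\phi^{2n}$.

The sum of rows $j+1,\dots,l$ has support $\{Z_j,W_{j+1},\dots,W_l,Z_l\}$. The combinations of rows that vanish on the kept columns therefore have a basis consisting of intervals. There is one such interval for each pair of consecutive deleted $Z$-columns with all $W$-columns between them deleted.

A given position is the right end of such an interval with probability at most
$$z\sum_{\ell\ge1}w^\ell(1-z)^{\ell-1}z=\frac{z^2w}{1-w(1-z)} .$$
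Hence
$$\mathbb E\operatorname{rank}A^{(n)}\ge(L-1)\Big(1-\frac{z^2w}{1-w(1-z)}\Big).$$
Apply (11), divide by $L$, and let $L\to\infty$. This proves the inequality.

Put $s=\phi^2/(1-\phi^2)$. As $\theta\to0$, the right side is $\alpha_1s\,\theta^4+O(\theta^6)$. For a matching lower bound, let $M=\mathbb E[(-1)^{X_0}\mid Y_{-1},Y_{-2},\dots]$. By (1),
$$1-\bar H=1-\mathbb Ef_H(\theta M)\ge\alpha_1\theta^2\,\mathbb EM^2 .$$
The statistic $G=\sum_{j\ge1}\phi^j(-1)^{Y_{-j}}$ satisfies $\mathbb E[MG]=\theta s$ and $\mathbb EG^2=s+O(\theta^2)$. By Cauchy–Schwarz, $\mathbb EM^2\ge\theta^2s\,(1-O(\theta^2))$, which completes the proof. ∎

## VI. Sharpness away from the extremal codes

Equality requires disjoint checks. On the BSC, however, the bound has the correct leading term at both ends of the noise range for every code.

**Proposition VI.1.** *Fix a binary linear code $\mathcal C\neq\mathbb F_2^N$ with parity-check matrix $A$, and let $a=\mathrm{BSC}(\epsilon)$.*

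- *As $\epsilon\to0$, the ratio of the two sides of (11) tends to $1$.*
- *As $\epsilon\to\frac12$, the ratio of $D_{\mathcal C}(a)$ to its upper bound in (4) tends to $1$.*

*Proof.* Let $A$ have $N'$ nonzero columns, so that $H(Ae)\le N'h_2(\epsilon)$. If each column is kept with probability $\delta$, the expected rank is $N'\delta+O(\delta^2)$. Put $\delta_n=1-(1-2\epsilon)^{2n}\le\min(1,4n\epsilon)$. Then $\sum_n\alpha_n\delta_n=h_2(\epsilon)$. Since $\alpha_n\le n^{-2}$, we also have $\sum_n\alpha_n\delta_n^2=O(\epsilon)$. The right side of (11) is thus $N'h_2(\epsilon)-O(\epsilon)$, which proves the first item.

For the second item, put $\theta=1-2\epsilon$. Let $d$ be the minimum distance of $\mathcal C^\perp$, and let $A_d$ be its number of words of weight $d$. The density of $Y$ with respect to the uniform distribution is
$$f(y)=\sum_{c\in\mathcal C^\perp}\theta^{|c|}(-1)^{c\cdot y}.$$
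The loss is the uniform average of $f\log_2f$. Expanding around $f=1$ and using Parseval's identity gives $D_{\mathcal C}(a)\sim\alpha_1A_d\theta^{2d}$.

On the other side, $\rho_{\mathcal C}(v)=A_dv^d+O(v^{d+1})$. The terms with $n\ge2$ in (4) sum to at most $\rho_{\mathcal C}(\theta^4)=O(\theta^{4d})$. So the upper bound has the same leading term. ∎

By contrast, as $\epsilon\to0$, inequality (3) gives only $H(Ae)\ge(N-k)h_2(\epsilon)+O(\epsilon)$. This is smaller by the factor $(N-k)/N'$, which can be arbitrarily small at high rates. As $\epsilon\to\frac12$, the Bhattacharyya bound of [10] bounds the loss by a quantity of order $\theta^2$, while the true order is $\theta^{2d}$.

**Example 2.** For the $(7,4)$ Hamming code on $\mathrm{BSC}(0.1)$, the polynomial of Example 1 gives the following values for $H(X|Y)$.

| Lower bound in (4) | Exact | Upper bound (5) | Bound of [9] | Bound of [10] |
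|---|---|---|---|---|
| 0.72 | 0.83 | 0.90 | 0.97 | 1.36 |

**Discussion.** Theorem II.1 does not imply the bound of [10], which is stronger for codes of large distance at low noise. On the BSC, the mixture in (5) contains erasure channels of arbitrarily small capacity, so (5) alone gives no decoding threshold.

Theorem II.2 identifies the largest possible loss only when the limiting polynomial has nonnegative coefficients. For other erasure profiles the bound (4) still holds, but we do not determine the largest loss.
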